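# A Short Proof of a Corrected Henneberg Theorem for Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Oskarsson and Åström state that every minimal pattern of observations for rank-2 matrix factorization can be built from the full $2\times2$ pattern by Henneberg-1 and Henneberg-2 extensions. With their definition of the second extension this is false, and we give an $18\times18$ counterexample that can be checked by hand. Their extension takes the three observed rows of a new column from one old column. We show that the theorem holds if only two of the three rows must come from that column. The proof uses one matrix identity and the extension of an independent set to a basis. It is the same in every rank, so it also gives their rank-1 theorem as stated and, for correspondingly relaxed extensions, their conjecture for higher ranks.

## 1. Introduction

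Let $X\in\mathbb R^{m\times n}$ have rank $r$, and let the *index matrix* $W\in\{0,1\}^{m\times n}$ mark its observed entries. Factorization with missing data asks for $U\in\mathbb R^{r\times m}$ and $V\in\mathbb R^{r\times n}$ with

$$W\odot(X-U^TV)=0, \tag{1}$$

where $\odot$ is the entrywise product. The problem is *minimal* if, for generic $X$, the observations determine $X$ locally and none can be spared. Such problems supply the samples for RANSAC-type methods, for instance in affine structure-from-motion, so one would like to generate them all.

The main theorem of Jiang, Oskarsson and Åström [6, Theorem 2.5] asserts that two operations suffice in rank 2, starting from the $2\times2$ matrix of ones. Each has a column version, given here, and a row version.

* **Henneberg-1.** Append a column with exactly two ones.
* **Henneberg-2, strict form.** Choose a column $j$ and three rows in which it has ones. Append a column with ones in exactly these rows, and erase a one from column $j$.

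This statement cannot be proved as it stands, because it is false (Section 3). The proof in [6] asserts that a column with three ones can always be removed by reversing the second operation. That requires another column sharing at least two of its rows, and there need not be one. We prove the theorem with the following operation instead.

* **Henneberg-2, relaxed form.** Choose a column $j$, two rows $a,b$ in which it has ones, and *any* third row $c$. Append a column with ones in exactly the rows $a,b,c$, and erase the one at $(b,j)$.

**Related work.** The description of minimal problems by linear algebra is standard; see Singer and Cucuringu [10] and Király, Theran and Tomioka [8]. Operations that preserve rigidity are studied by Jackson, Jordán and Tanigawa [5] and by Kalai, Nevo and Novik [7]. The classical edge-splitting operation is known not to preserve independence in completion problems; see [3]. Bernstein [1] characterizes the independent rank-2 patterns by graph orientations, using tropical geometry. Our proof does not need that characterization.

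Induction on a row or column with few ones is the plan of [6] and goes back to Henneberg [4]. For bar frameworks, the classical way to remove a vertex is to restore rigidity with edges among its neighbours; see Tay and Whiteley [11]. Lemma 2.3 adapts this idea. The neighbours of a column are rows, which cannot be joined to each other, so we join them to $r$ other columns. We know of no earlier correction of the theorem in [6].

This paper contributes (i) a short, complete proof of the corrected theorem, valid in every rank, and (ii) a counterexample showing that the correction is necessary.

## 2. Building the minimal problems

We identify $W$ with the set of positions of its ones and write $|W|$ for their number. As in [6], index matrices are considered up to permutations of rows and of columns. Throughout, $m,n\ge r\ge1$. A pair $(U,V)$ is *generic* if its entries are algebraically independent over $\mathbb Q$.

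**Definition 2.1.** An index matrix $W$ is *rigid* if, for generic $(U,V)$, the matrix $X=U^TV$ is isolated among the rank-$r$ matrices that agree with it on $W$. It is *minimal* if it is rigid and $|W|=r(m+n-r)$.

### 2.1. Minimal index matrices as bases

The rank-$r$ matrices form a manifold of dimension $r(m+n-r)$. Its tangent space at $X=U^TV$ is

$$T=\{A^TV+U^TB \;:\; A\in\mathbb R^{r\times m},\ B\in\mathbb R^{r\times n}\}. \tag{2}$$

At a generic point, the differential of $X\mapsto W\odot X$ on this manifold has its largest possible rank, so the rank is locally constant. By the constant rank theorem, $W$ is rigid exactly when the only $Z\in T$ vanishing on $W$ is $Z=0$.

Regard each position $(i,j)$ as the linear form $Z\mapsto Z(i,j)$ on $T$. Then *$W$ is rigid if and only if its positions span the dual space $T^*$, and minimal if and only if they form a basis of $T^*$.*

### 2.2. Relaxed Henneberg extensions

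**Definition 2.2.** A *relaxed Henneberg-$k$ extension* in rank $r$ is the following operation or its row version. Choose a set $I$ of $r+k-1$ rows and a row $a\in I$. Erase $k-1$ ones, each lying in a row of $I\setminus\{a\}$ and in a column that has a one in row $a$. Then append a column with ones in exactly the rows $I$.

For $k=1$ nothing is erased, and this is the Henneberg-1 extension of [6]. For $r=k=2$ it is the relaxed form described in the introduction.

**Lemma 2.3.** *Let $W=[W_0\,|\,\mathbf w]$ be minimal, with $n>r$. Let $I$ be the set of rows in which the last column $\mathbf w$ has ones, and let $J$ be any set of $r$ other columns. Then $|I|\ge r$, and $W_0$ can be made minimal by adding exactly $|I|-r$ ones, all in $I\times J$.*

*Proof.* Take $(U,V)$ generic and write $V=[V_0\,|\,\mathbf v]$. Let $T_0$ be the space (2) for the generic pair $(U,V_0)$. The columns of $V$ indexed by $J$ form a basis of $\mathbb R^r$, so $\mathbf v=V_0\lambda$ for a vector $\lambda$ supported on $J$. For every $Z=A^TV_0+U^TB$ in $T_0$ we then have

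$$[Z\,|\,Z\lambda]=A^TV+U^T[B\,|\,B\lambda]\in T. \tag{3}$$

If $Z$ vanishes on $W_0$ and on $I\times J$, then the matrix (3) vanishes on $W$, so $Z=0$. Hence $W_0\cup(I\times J)$ spans $T_0^*$.

The positions in $W_0$ are independent on $T_0$. Indeed, deleting the last column maps $T$ into $T_0$, so a linear relation among them would also hold on $T$.

We can therefore extend $W_0$ to a basis of $T_0^*$ using positions in $I\times J$. Since $\dim T_0=|W|-r$ and $|W_0|=|W|-|I|$, the number added is $|I|-r$. $\square$

**Theorem 2.4.** *Let $r\ge1$. Every minimal index matrix for rank $r$ is obtained from the $r\times r$ matrix of ones by a sequence of relaxed Henneberg-$k$ extensions with $1\le k\le r$. The sequence can be chosen so that every matrix in it is minimal.*

*Proof.* We use induction on $m+n$. If $m=r$ or $n=r$, then $|W|=mn$. So $W$ consists of ones, and Henneberg-1 extensions build it through minimal matrices of ones.

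Let $m,n>r$. Among all rows and columns, take one with the fewest ones, say $d$. Then $d(m+n)\le2|W|<2r(m+n)$, so $d<2r$. By symmetry we may assume that it is the last column, and we use the notation of Lemma 2.3, so that $d=|I|\ge r$.

Fix $a\in I$. If $d=r$, choose $J$ arbitrarily. If $d>r$, then row $a$ has at least $r+1$ ones, so we can choose $J$ among the columns with a one in row $a$. The lemma adds $d-r$ ones to $W_0$, necessarily in $(I\setminus\{a\})\times J$, and gives a smaller minimal matrix $W'$. Thus $W$ is a relaxed Henneberg-$k$ extension of $W'$ with $k=d-r+1\le r$. Apply the induction hypothesis to $W'$. $\square$

For $r=1$ this is Theorem 2.4 of [6], unchanged. For $r=2$ it is their Theorem 2.5 with the relaxed Henneberg-2 extension. For $r\ge3$ it is their Conjecture 2.1 with the extensions of Definition 2.2; the extensions with $k\ge3$ are not spelled out in [6].

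**The converse.** Theorem 2.4 does not say that every extension of a minimal matrix is minimal. This fails for both forms of Henneberg-2. The matrix

$$\begin{bmatrix}1&1&1\\1&1&1\\1&1&0\\1&0&1\end{bmatrix}$$

is minimal for rank 2, since it has ten ones and each missing entry is determined by a vanishing $3\times3$ minor. Append a column with ones in rows $1,2,3$. Erasing $(4,1)$ completes a strict extension, and erasing $(2,3)$ instead completes a relaxed one. Both results contain a $3\times3$ submatrix of ones. Its nine positions are dependent, because (2) has dimension 8 when $m=n=3$ and $r=2$.

The strict form does preserve minimality when the erased one lies in a chosen row [7, Lemma 3.8], but the relaxed form has no such guarantee. To list exactly the minimal problems, one applies the relaxed extensions and keeps the results that pass the basis test of Section 2.1.

## 3. Minimal problems that strict extensions miss

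This section is not used in the proof of Theorem 2.4. It shows that the relaxed form cannot be replaced there by the strict one.

### 3.1. A test for minimality

View a zero-one matrix as a bipartite graph, with the rows and columns as vertices and the ones as edges. The next lemma uses a familiar kind of specialization; compare the partition criterion for bar frameworks in [9].

**Lemma 3.1.** *Partition the rows of $W$ into nonempty sets $R_1,\dots,R_r$ and its columns into nonempty sets $C_1,\dots,C_r$. If each block $W(R_s,C_t)$ is a spanning tree on its rows and columns, then $W$ is minimal for rank $r$.*

*Proof.* We have $|W|=\sum_{s,t}(|R_s|+|C_t|-1)=r(m+n-r)$. It remains to show that the positions are independent, that is, that the linear map

$$(A,B)\longmapsto\big((A^TV+U^TB)(i,j)\big)_{(i,j)\in W}$$

is onto for generic $(U,V)$. The minors of this map are integer polynomials in $U$ and $V$, so it suffices to find one pair for which it is onto.

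Let column $i$ of $U$ be the unit vector $\mathbf e_s$ for $i\in R_s$, and let column $j$ of $V$ be $\mathbf e_t$ for $j\in C_t$. The entry at $(i,j)\in R_s\times C_t$ is then $A(t,i)+B(s,j)$. Different blocks involve disjoint sets of unknowns. Within a block there is one unknown for each vertex of a tree, and we must prescribe the sum along each edge. Set the unknown at one vertex to zero and solve outwards. $\square$

### 3.2. A counterexample in rank 2

Call a $2\times2$ submatrix of ones a *rectangle*. We avoid rectangles by using circulant blocks, a standard device for parity-check matrices [2].

**Theorem 3.2.** *There is an $18\times18$ minimal index matrix for rank 2 that cannot be obtained from the $2\times2$ matrix of ones by Henneberg-1 and strict Henneberg-2 extensions.*

*Proof.* Every matrix obtained in this way contains a rectangle. The initial matrix is one, and a Henneberg-1 extension erases nothing. After a strict Henneberg-2 extension, the new column and column $j$ still share at least two rows. The same reasoning applies to the row versions. So it suffices to find a minimal matrix without a rectangle.

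Let $P$ be the $9\times9$ cyclic shift, with $P(x,y)=1$ exactly when $y\equiv x+1\pmod 9$. Put

$$M=\begin{bmatrix}P^0+P^1&P^3+P^5\\ P^0+P^2&P^0+P^1\end{bmatrix}. \tag{4}$$

Since $P^T=P^{-1}$,

$$MM^T=\begin{bmatrix}D&E\\E^T&D\end{bmatrix},\qquad D=4P^0+P^{1}+P^{-1}+P^{2}+P^{-2},\qquad E=\sum_{k=-2}^{5}P^k .$$

In each of $D$ and $E$ the exponents are distinct modulo 9. All off-diagonal entries of $MM^T$ are therefore at most 1. So two rows of $M$ share at most one column, and $M$ has no rectangle.

Each block of $M$ is $P^\alpha+P^\beta$ with $\beta-\alpha$ coprime to 9, so its graph is a single cycle through all 18 of its vertices. Erase a single one from each of the four blocks. Each block becomes a spanning path, and the resulting matrix is minimal by Lemma 3.1. It has no rectangle. $\square$

### 3.3. Higher ranks

**Proposition 3.3.** *For every $r\ge2$ there is a minimal index matrix for rank $r$ without a rectangle.*

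*Proof.* Take $2r^2$ distinct powers of two and a prime $p$ greater than twice the largest. Let $P$ now be the $p\times p$ cyclic shift. Form an $r\times r$ array of blocks $P^\alpha+P^\beta$, using each chosen power once as an exponent.

Label each one by its exponent. Two ones in the same row or column have different labels. A rectangle with labels $\alpha,\beta,\gamma,\delta$ in cyclic order would satisfy $\alpha+\gamma\equiv\beta+\delta\pmod p$, and hence $\alpha+\gamma=\beta+\delta$. A sum of two powers of two determines its summands, so $\alpha\in\{\beta,\delta\}$, a contradiction.

Since $p$ is prime, each block is a single cycle. Erase a single one from each block and apply Lemma 3.1. $\square$

Consequently, starting from the $r\times r$ matrix of ones with $r\ge2$, Conjecture 2.1 of [6] fails for any definition under which every extension with $k\ge2$ leaves a rectangle.

## 4. Conclusion

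The rank-2 generation theorem of [6] is false when all three rows of the new column must come from one old column, and true when only two must. The corrected theorem and its analogue in every rank follow from identity (3), which allows the surplus observations of a column to be moved into any $r$ other columns.
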